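\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\ok}{\mathrm{ok}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\tm}{\mathsf{time}}
\newcommand{\mv}{\mathsf{move}}

\title{The Exponent $2/3$ Is Optimal for Polynomial-Time\\ Privacy-Preserving Nonconvex ERM}
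\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best known efficient algorithms for differentially private (DP) nonconvex empirical risk minimization return a point with gradient norm $\tilde O((\sqrt d/(n\epsilon))^{2/3})$. The lower bound in the literature is the convex one, $\sqrt d/(n\epsilon)$. We prove that the exponent $2/3$ is optimal for polynomial-time algorithms, assuming the subexponential hardness of learning with errors. For every $\gamma>0$, the bound is tight up to a factor $n^{\gamma}$ in all dimensions $n^\gamma\le d\le n^2$. It holds for one explicit smooth loss. The algorithm may read the data and the code of the loss, and only its final output has to be private. Exponential-time algorithms do polynomially better in low dimension, so private nonconvex optimization has a statistical--computational gap, although the same problem without privacy is solved by gradient descent. The proof forces every stationary point that can be found efficiently to carry an encrypted fingerprint of the whole optimization path.
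\end{abstract}

\section{Introduction}
Differential privacy (DP) \cite{DMNS} limits what a trained model can reveal about any one training record. The usual way to obtain it is DP-SGD, which adds Gaussian noise to every gradient \cite{BST,Abadi}. For convex losses the resulting error is well understood. For nonconvex losses, where utility is measured by the norm of the gradient at the output, it is not.

With $n$ records and $d$ parameters, DP-SGD reaches gradient norm $\tilde O((\sqrt d/(n\epsilon))^{1/2})$ \cite{Zhang}. Wang, Gu, Boedihardjo, Barekat and Osher \cite{LSSGD} asked whether general models can be trained with better utility at little extra computational cost. Their method, DP-LSSGD, denoises the private gradient and keeps the exponent $1/2$. Variance reduction later raised the exponent to $2/3$ \cite{Arora,Tran}, while the known lower bound has exponent $1$ \cite{Arora}. Whether $2/3$ can be improved has been asked repeatedly \cite{Arora,Ganesh,LUW}. The improvement of Lowy, Ullman and Wright \cite{LUW} searches a net of exponential size. This leaves the following question.

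\emph{Can any polynomial-time private algorithm, by denoising or by other means, beat the exponent $2/3$ for general smooth losses?}

We show that none can, under a standard cryptographic assumption. The difficulty is that only the final model is released. Tracing a record at the rate $2/3$ takes about $Td$ answers computed from the data, where $1/T$ is the target gradient norm, and the output consists of only $d$ numbers. We make the output carry an encrypted sum of these answers, with a short proof that the sum was formed correctly. Embedding such a branching computation in a smooth function creates saddle points, at which an algorithm could stop early. We arrange that finding any of these is PPAD-hard.

\subsection{Our Contributions}
\begin{itemize}
\item We prove that no polynomial-time DP algorithm reaches gradient norm $n^{-\gamma}(\sqrt d/(n\epsilon))^{2/3}$. This determines the optimal exponent for efficient private nonconvex empirical risk minimization (ERM).
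\item We deduce a polynomial gap between the best error and the best error achievable in polynomial time. In particular, the rate of \cite{LUW} has no efficient implementation.
\end{itemize}
Table~\ref{tab:main} lists the bounds. Our lower bound is conditional, and we do not determine the optimal rate for algorithms with unlimited running time.

\begin{table}[ht]
\centering\small
\caption{Gradient norm $\|\nabla F\|_2$ under $(\epsilon,\delta)$-DP, for $n\epsilon\ge\sqrt d$ and up to logarithms. The warm start needs a known bounded set containing an approximate minimizer.}\label{tab:main}
\begin{tabular}{lccc}
\toprule
Result & Running time & Gradient norm & Reference\\
\midrule
DP-SGD, DP-LSSGD & polynomial & $(\sqrt d/(n\epsilon))^{1/2}$ & \cite{Zhang,LSSGD}\\
Variance reduction & polynomial & $(\sqrt d/(n\epsilon))^{2/3}$ & \cite{Arora,Tran}\\
Exponential mechanism & exponential & $d/(n\epsilon)$ & folklore\\
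Warm start & exponential & $d^{2/3}/(n\epsilon)$ & \cite{LUW}\\
\midrule
Lower bound & any & $\sqrt d/(n\epsilon)$ & \cite{Arora}\\
Lower bound (conditional) & polynomial & $n^{-\gamma}(\sqrt d/(n\epsilon))^{2/3}$ & \textbf{This work}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
The closest results are the bounds in Table~\ref{tab:main}. The exponent $2/3$ is also attained for second-order stationary points \cite{Ganesh}, and it remains the benchmark in recent work \cite{Xu}.

Fingerprinting codes \cite{BS,Tardos} give many of the known lower bounds for DP \cite{BUV,BST}. Our tracing argument is a first and second moment version of this method, in the style of \cite{DSSUV}. Cryptography has been used to prove that private query release and synthetic data generation are hard \cite{DNRRV,UV,Ullman}. Those arguments show that a collection of accurate answers identifies a record. Here a single point of small gradient must do so.

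We borrow two further ideas. The first is incrementally verifiable computation by merging proofs along a tree \cite{Valiant,BCCT}. It was built from batch arguments \cite{CJJ,KLVW} for deterministic computations in \cite{PP,DGKV}. Our computation is nondeterministic, and we use that two moments of the score can be controlled by extracting two steps at a time. The second is the PPAD-hardness of min-max optimization over a box, due to Bernasconi and Castiglioni \cite{BC} (see also \cite{BCCH}, and \cite{DSZ} for coupled constraints). Proposition~\ref{prop:saddle} is their construction, reproved in the form we need. Fearnley et al.\ \cite{FGHS} also combine a PPAD problem with a local search in one smooth function. Their hardness requires exponentially small gradients, whereas our instances are easy without privacy.

\subsection{Notation}
Vectors are boldface, $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. Scalar functions act on vectors coordinatewise. The smooth step $\sigma$ equals $3u^2-2u^3$ on $[0,1]$, is $0$ for $u\le0$, and is $1$ for $u\ge1$. A quantity is negligible if it is $n^{-\omega(1)}$.

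\subsection{Organization}
Section~\ref{sec:setup} defines the problem and the hard loss. Section~\ref{sec:theory} states the theorems, Section~\ref{sec:gap} derives the statistical--computational gap, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Problem Setup and Construction}\label{sec:setup}
\subsection{Nonconvex ERM}
A dataset is a list of $n$ strings $\xi_1,\dots,\xi_n$, called records. Its empirical risk is
\[
F(\wb)=\frac1n\sum_{i=1}^n f(\wb;\xi_i),\qquad \wb\in\RR^d .
\]
The loss $f$ is \emph{admissible} if, for every record $\xi$, the function $f(\cdot;\xi)$ and its gradient are $1$-Lipschitz and $f(\mathbf 0;\xi)-\inf f(\cdot;\xi)\le1$. An algorithm receives the dataset and outputs a rational vector $\wb$. Its error is $\|\nabla F(\wb)\|_2$. Without privacy, gradient descent reaches error $\alpha$ in $O(\alpha^{-2})$ steps.

\subsection{A Function with Hard Saddle Points}
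\begin{definition}\label{def:saddle}
A point $(\xb,\yb)\in[-\eta,1+\eta]^{2B}$ is an \emph{$\eta$-saddle} of $g$ if for all $j\in[B]$
\begin{align*}
x_j\ge\eta&\Rightarrow\partial_{x_j}g\le\eta, & x_j\le1-\eta&\Rightarrow\partial_{x_j}g\ge-\eta,\\
y_j\ge\eta&\Rightarrow\partial_{y_j}g\ge-\eta, & y_j\le1-\eta&\Rightarrow\partial_{y_j}g\le\eta .
\end{align*}
\end{definition}
These are the approximate first-order conditions of $\min_\xb\max_\yb g$ over the unit box. We use the PPAD-complete problem Pure-Circuit \cite{DFHM}, which is recalled in Appendix~\ref{app:saddle}.

\begin{proposition}[after \cite{BC}]\label{prop:saddle}
From a Pure-Circuit instance $\cI$ with $\nu$ nodes one can construct in polynomial time positive integers $B,\Lambda,1/\eta\le\mathrm{poly}(\nu)$ and a function $g:\RR^B\times\RR^B\to\RR$ such that:
\begin{enumerate}
\item $g$ and $\nabla g$ are computable in polynomial time. On $[-4,4]^{2B}$, both $|g|$ and $\|\nabla g\|_2$ are at most $\Lambda$, and $\nabla g$ is $\Lambda$-Lipschitz.
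\item A solution of $\cI$ can be computed in polynomial time from any $\eta$-saddle of $g$.
\end{enumerate}
\end{proposition}

\subsection{The Hard Loss}\label{sec:loss}
A record specifies integers $T\ge1$ and $m\ge2$, a square number $N$, a Pure-Circuit instance $\cI$ and a rational weight $\omega\in[0,T]$. For each of $N$ \emph{blocks} it also specifies two Boolean circuits
\[
\tm:\{\pm1\}^m\to\{0,\dots,T\},\qquad \mv:\{\pm1\}^m\to\{\pm1\}\times\{\pm1\}^m .
\]
Strings in $\{\pm1\}^m$ are called \emph{tokens}. If $\mv(v)=(a,v')$, we say that at $v$ the record \emph{votes} $a$ and \emph{proposes} $v'$.

Take $g,B,\Lambda,\eta$ from Proposition~\ref{prop:saddle}, and put
\[
R=2B+1,\qquad \theta_0=\frac1{36R},\qquad\theta_1=\frac{\theta_0\eta}{\Lambda},\qquad\theta_2=\frac{\theta_1\eta^2}{4m}.
\]
Let $\sat$ be the odd function with $\sat'(u)=\min\{1,(3-|u|)_+\}$. Thus $\sat(u)=u$ on $[-2,2]$ and $|\sat|\le3$. Let the \emph{wall} $W$ be the even function with $W(0)=0$ and $W'(u)=\min\{1,(u-1)_+\}$ for $u\ge0$.

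The variables of a block are $R$ \emph{registers} $\zb_1,\dots,\zb_R\in\RR^m$ and two vectors $\ub^{+1},\ub^{-1}\in\RR^B$. Register $r$ has a token, a rank, a height and an activation:
\[
v_r=\mathrm{sign}(\zb_r),\qquad \rk_r=R\cdot\tm(v_r)+r,\qquad Y_r=4\prod_{j=1}^m\sigma(|z_{rj}|),\qquad e_r=\sigma(Y_r-2),
\]
with $\mathrm{sign}(0)=1$. We add a virtual register $0$ with $v_0=\mathbf 1$, $\rk_0=0$ and $e_0=1$. The ranks are distinct, and the numbers
\[
\pi_r=e_r\prod_{i:\,\rk_i>\rk_r}(1-e_i),\qquad r=0,\dots,R,
\]
sum to one. They softly select the activated register of highest rank, which we call the leader.

For each $r$ fix disjoint sets $J_{r,+1},J_{r,-1}\subseteq[R]\setminus\{r\}$ of size $B$. With $(a,v')=\mv(v_r)$, define
\[
G_r=\theta_1\,g(\xb,\yb)-\theta_2\sum_{i\in J_{r,a}}\langle v',\sat(\zb_i)\rangle,
\]
where
\[
\xb=\frac{\mathbf 1+\sat(\ub^a)}2,\qquad \yb=\big(Y_i\cdot\mathbf 1[\rk_i>\rk_r,\ v_i\ne v']\big)_{i\in J_{r,a}} .
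\]
The block function is
\begin{equation}\label{eq:block}
\Psi=\sum_{r=0}^R\pi_r\Big(-\rk_r-\theta_0\!\!\sum_{i\in[R]:\,\rk_i\ge\rk_r}\!\!(Y_i-1)_+^2+\omega\,G_r\Big)+\sum_{u}W(u),
\end{equation}
where the last sum runs over all coordinates of the block.

In words, each record reads the token of the leader and pulls $B$ other registers toward the token it proposes. One such register can get stuck on the rim of the well around some other token. The gradient vanishes only if all $B$ are stuck, and their heights are then the maximizing variables of a saddle of $g$.

Let $P=(m\nu)^{C}$ for a sufficiently large absolute constant $C$. Split $\wb$ into blocks $\wb_1,\dots,\wb_N$, ignore any remaining coordinates, and set
\begin{equation}\label{eq:loss}
f(\wb;\xi)=\frac1{TPN}\sum_{\beta=1}^N\Psi_\beta\big(\sqrt N\,\wb_\beta\big).
\end{equation}
If $\xi$ is malformed or the blocks do not fit in $\RR^d$, we set $f(\cdot;\xi)=0$.

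\section{Main Theory}\label{sec:theory}
\begin{definition}[$(\epsilon,\delta)$-DP \cite{DMNS}]
An algorithm $\cM$ is $(\epsilon,\delta)$-DP if $\PP[\cM(S)\in O]\le e^\epsilon\,\PP[\cM(S')\in O]+\delta$ for every event $O$ and all datasets $S,S'$ that differ in one record.
\end{definition}

\begin{theorem}[Lower bound for polynomial-time algorithms]\label{thm:main}
Assume that learning with errors (LWE) is hard for polynomial-size circuits, or just that the three primitives of Lemma~\ref{lem:crypto} exist. Fix $\gamma\in(0,1/10)$ and polynomial-time computable sequences $d=d(n)$ and $\epsilon=\epsilon(n)$ with $n^\gamma\le d\le n^2$ and $0<\epsilon\le1$. Suppose that a randomized polynomial-time algorithm is $(\epsilon,1/n)$-DP and, for the loss \eqref{eq:loss}, all large $n$ and all datasets, outputs with probability at least $1/2$ a point with
\begin{equation}\label{eq:target}
\|\nabla F(\wb)\|_2\le n^{-\gamma}\min\Big\{1,\Big(\frac{\sqrt d}{n\epsilon}\Big)^{2/3}\Big\}.
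\end{equation}
Then every problem in PPAD can be solved in randomized polynomial time.
\end{theorem}

Subexponential hardness of LWE implies that PPAD is hard \cite{JKKZ}. In the other direction, the efficient algorithm of \cite{Arora} has expected error $O((\sqrt{d\log(1/\delta)}/(n\epsilon))^{2/3})$ for every admissible loss. Together with Markov's inequality, these facts give the following.

\begin{corollary}[Optimal exponent]\label{cor:main}
Assume that LWE is subexponentially hard. Let $\gamma,d,\epsilon$ be as in Theorem~\ref{thm:main} and let $n^{-O(1)}\le\delta\le1/n$. For efficiently computable admissible losses, polynomial-time $(\epsilon,\delta)$-DP algorithms can achieve expected error $\tilde O(\min\{1,(\sqrt d/(n\epsilon))^{2/3}\})$. They cannot improve on this by any fixed power of $n$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} places no condition on how the algorithm works. Its intermediate iterates need not be private, and it need not use gradients at all. It therefore covers every efficient denoiser, preconditioner or correlated noise scheme, including DP-LSSGD.
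\end{remark}

The geometric part of the proof is unconditional. Call a dataset \emph{consistent} if it has the following properties.
\begin{itemize}
\item All records share $T,m,N,\cI$ and the $\tm$ circuits, and $\tm(\mathbf 1)=0$.
\item For some $k$, exactly $k$ \emph{active} records have $\omega=n/k$. The others have $\omega=0$.
\item In each block, at each token $v$ with $\tm(v)<T$, every active record proposes a token of time $\tm(v)+1$. Active records with the same vote propose the same token.
\end{itemize}
A block is \emph{finished} at $\wb$ if one of its registers holds a token of time $T$.

\begin{theorem}[Stationary points of the hard loss]\label{thm:geom}
The loss \eqref{eq:loss} is admissible, and $f$ and $\nabla f$ are computable in polynomial time. Suppose that the dataset is consistent and $\|\nabla F(\wb)\|_2\le1/(2TP^2)$. Then at least $3N/4$ blocks are finished at $\wb$, or a solution of $\cI$ can be computed from $\wb$ and the dataset in polynomial time.
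\end{theorem}

\begin{remark}
Ignoring factors $n^{O(\gamma)}$, the exponent arises as follows. There are $N\approx d$ blocks, and finishing one takes $T$ votes. Only $k\approx n/T$ records are active. Fingerprinting on $Td$ votes forces $k\gtrsim\sqrt{Td}/\epsilon$, which is $1/T\gtrsim(\sqrt d/(n\epsilon))^{2/3}$.
\end{remark}

\section{A Statistical--Computational Gap}\label{sec:gap}
The next bound is a standard application of the exponential mechanism \cite{MT}.

\begin{proposition}\label{prop:em}
For every admissible loss there is an $(\epsilon,0)$-DP algorithm with expected error $O(d\log(2n)/(n\epsilon))$ for $\epsilon\le1$.
\end{proposition}

For $d$ polynomially smaller than $\sqrt{n\epsilon}$, this is polynomially below the lower bound of Corollary~\ref{cor:main}. So the restriction to polynomial time in Theorem~\ref{thm:main} is necessary. Some lower limit on $d$ is necessary too, since this algorithm is efficient when $d$ is constant.

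The gap is wider when a minimizer is known to lie near the origin. For our hard datasets there is a minimizer of norm at most $2\sqrt P\le n^\gamma$, because the wall dominates the derivative in any block coordinate outside $[-2,2]$. Theorem~\ref{thm:main} therefore holds under that promise. The exponential-time algorithm of \cite[Corollary 4.3]{LUW} then has error $\tilde O(n^{\gamma/3}d^{2/3}/(n\epsilon))$, and the gap extends to all $d$ polynomially smaller than $n\epsilon$. Table~\ref{tab:exp} gives some values.

\begin{table}[ht]
\centering\small
\caption{The exponent $p$ in the error $n^{-p}$, for $\epsilon=1$ and $d=n^\kappa$.}\label{tab:exp}
\begin{tabular}{lcccc}
\toprule
$\kappa$ & 0.1 & 0.25 & 0.4 & 0.75\\
\midrule
DP-SGD, DP-LSSGD & 0.475 & 0.438 & 0.400 & 0.313\\
Optimal in polynomial time & 0.633 & 0.583 & 0.533 & 0.417\\
Exponential mechanism & 0.900 & 0.750 & 0.600 & 0.250\\
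Warm start, bounded minimizer & 0.933 & 0.833 & 0.733 & 0.500\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}
Under subexponential LWE, variance-reduced private gradient descent has the optimal error exponent among all efficient algorithms for smooth nonconvex ERM. Further polynomial gains in utility must come from structure in the loss or the data, or from superpolynomial computation. Our hard records are long and artificial, so the theorem does not exclude better rates for particular models. The optimal rate without a limit on running time remains open.

\appendix
\section{Proof of the Main Theorems}
\subsection{Stationary Points}
We begin with two facts about the block function.

\begin{lemma}\label{lem:height}
The height $Y_i$ is nondecreasing in each $|z_{ij}|$, and $Y_i$ and $\nabla Y_i$ vanish if some $z_{ij}=0$. If $0<Y_i\le3$, there is a coordinate $j$ with $0<|z_{ij}|<1$ and $\partial Y_i/\partial|z_{ij}|\ge Y_i/m$.
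\end{lemma}
\begin{proof}
The first sentence follows from $\sigma'\ge0$ and $\sigma(0)=\sigma'(0)=0$. On $[0,1]$ we have
\[
\sigma(1-\sigma)=u^2(1-u)^2(3-2u)(1+2u)\le u(1-u)=\sigma'/6 .
\]
If $Y_i\le3$, some factor $\sigma(|z_{ij}|)$ is at most $1-1/(4m)$. The derivative in this coordinate is $Y_i\sigma'/\sigma\ge6Y_i(1-\sigma)\ge Y_i/m$.
\end{proof}

\begin{lemma}\label{lem:regular}
If the constant $C$ in $P$ is large enough, then for every well-formed record $\Psi$ and $\nabla\Psi$ are $TP$-Lipschitz and $\Psi(\mathbf 0)-\inf\Psi\le TP$. Moreover, a block has at most $P$ coordinates and $1/P\le\theta_2/4$.
\end{lemma}
\begin{proof}
For any $\chi:\{\pm1\}^m\to\{0,1\}$, the masked height $\chi(v_i)Y_i$ equals $Y_i$ or $0$ on each orthant of $\zb_i$. By Lemma~\ref{lem:height} it is continuously differentiable, and it and its gradient are $\mathrm{poly}(m)$-Lipschitz.

Fix $r$ and an open orthant of $\zb_r$. There $v_r$, $\rk_r$ and $\mv(v_r)$ are constant. The $r$-th summand of \eqref{eq:block} is then a fixed expression in masked heights and saturated coordinates. For example, the factors of $\pi_r$ other than $e_r$ are $1-\sigma(\chi(v_i)Y_i-2)$ with $\chi=\mathbf 1[\rk_i>\rk_r]$. Since $\rk_r\le R(T+1)$ and $\omega\le T$, the value, the gradient and the Lipschitz constant of the gradient of this summand are at most $T\,\mathrm{poly}(m\nu)$. For $r\ge1$ the summand vanishes where $Y_r\le2$, which includes a neighborhood of the orthant boundaries of $\zb_r$. So the bounds hold globally.

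The walls are nonnegative, vanish at the origin, and have bounded and $1$-Lipschitz derivatives. Finally, $Rm+2B$ and $4/\theta_2$ are polynomial in $m\nu$.
\end{proof}

For a consistent dataset, the average of $\Psi$ over the $n$ records is
\[
\bar\Psi=\sum_{r=0}^R\pi_rU_r+\sum_uW(u),\qquad U_r=-\rk_r-\theta_0\sum_{i\in[R]:\,\rk_i\ge\rk_r}(Y_i-1)_+^2+\bar G_r,
\]
where $\bar G_r$ is the average of $G_r$ over the active records.

\begin{lemma}\label{lem:block}
Let $\tau=\theta_2/4$ and suppose $\|\nabla\bar\Psi\|_2\le\tau$ at a point. Then some register holds a token of time $T$, or the pair $(\xb,\yb)$ in $G_r$ is an $\eta$-saddle of $g$ for some $r$ and some active record.
\end{lemma}
\begin{proof}
We have $|U_r+\rk_r|\le9R\theta_0+\theta_1\Lambda+3Bm\theta_2\le1/2$. Hence $U_r\le U_{r'}$ whenever $\rk_r>\rk_{r'}$.

Let $r$ be the register of highest rank with $Y_r>1+\eta$, and let $r=0$ if there is none. Every register of higher rank has height at most $1+\eta<2$, so its activation is zero near the point. (We may assume $\eta<1$.)

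\emph{Step 1: near the point, $\bar\Psi=U_r+\sum W$.} This is clear if $r=0$. Otherwise, locally
\[
\bar\Psi=e_rU_r+(1-e_r)U+\sum W,
\]
where $U$ is a convex combination of the $U_{r'}$ of lower rank, with weights that do not depend on $\zb_r$. The register $\zb_r$ enters through $Y_r$, the walls and the terms with coefficient $\theta_2$. Both $U_r$ and $U$ contain $-\theta_0(Y_r-1)_+^2$. Therefore the partial derivative with respect to $Y_r$ is at most
\[
\sigma'(Y_r-2)(U_r-U)-2\theta_0\eta+\theta_1\Lambda\le-\theta_0\eta .
\]
Suppose $Y_r\le3$ and take the coordinate $j$ of Lemma~\ref{lem:height}. The wall is flat there, so $|\partial\bar\Psi/\partial z_{rj}|\ge\theta_0\eta/m-\theta_2>\tau$. This is a contradiction. Hence $Y_r>3$, and $e_r=1$ near the point.

If $\tm(v_r)=T$ we are done. Otherwise let $a$ be a vote cast at $v_r$ by a fraction $p\ge1/2$ of the active records. They all propose the same token $v'$, and a register holding $v'$ outranks $r$. Let $(\xb,\yb)$ be their common argument of $g$. The variables $\ub^a$ and $\zb_i$, $i\in J_{r,a}$, do not occur in $G_r$ for the other active records.

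\emph{Step 2: the conditions on $\yb$.} Fix $i\in J_{r,a}$. Then
\begin{equation}\label{eq:grad}
\frac{\partial\bar\Psi}{\partial z_{ij}}=\Gamma\,\frac{\partial Y_i}{\partial z_{ij}}-p\,\theta_2\,v'_j\,\sat'(z_{ij})+W'(z_{ij}),
\end{equation}
where
\[
\Gamma=\begin{cases}0&\text{if }\rk_i<\rk_r,\\
-2\theta_0(Y_i-1)_+&\text{if }v_i=v',\\
-2\theta_0(Y_i-1)_++p\,\theta_1\,\partial_{y_i}g&\text{otherwise.}\end{cases}
\]
Suppose first that $v'_jz_{ij}>0$ for all $j$. Then $v_i=v'$, so $\Gamma\le0$ and $0<Y_i\le1+\eta$. For the coordinate of Lemma~\ref{lem:height}, \eqref{eq:grad} gives $v'_j\,\partial\bar\Psi/\partial z_{ij}\le-\theta_2/2<-\tau$, which is impossible.

So $v'_jz_{ij}\le0$ for some $j$. After multiplication by $v'_j$, the last two terms of \eqref{eq:grad} sum to at most $-\theta_2/2$. The first term must then be positive. Since $v'_j\,\partial Y_i/\partial z_{ij}\le0$, this forces $\Gamma<0$ and $Y_i>0$. In particular $z_{ij}\neq0$, so $v_i\ne v'$ and we are in the third case. Thus $y_i=Y_i\in(0,1+\eta]$.

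If $y_i\le1-\eta$, then $\Gamma<0$ gives $\partial_{y_i}g<0$. If $y_i\ge\eta$, then \eqref{eq:grad} for the coordinate of Lemma~\ref{lem:height} gives $|\Gamma|\,\eta/m\le\theta_2+\tau\le2\theta_2$. Hence
\[
\partial_{y_i}g\ge\frac{\Gamma}{p\,\theta_1}\ge-\frac{4m\theta_2}{\eta\,\theta_1}=-\eta .
\]

\emph{Step 3: the conditions on $\xb$.} For the coordinate $u=u^a_j$,
\[
\Big|\tfrac12\,p\,\theta_1\,\sat'(u)\,\partial_{x_j}g+W'(u)\Big|\le\tau .
\]
So $|W'(u)|\le\theta_1\Lambda+\tau\le\eta$. This gives $|u|\le1+\eta$, $\sat'(u)=1$ and $x_j\in[-\eta,1+\eta]$. If $x_j\ge\eta$, then $W'(u)\ge0$ and $\partial_{x_j}g\le4\tau/\theta_1\le\eta$. If $x_j\le1-\eta$, then $W'(u)\le0$ and $\partial_{x_j}g\ge-\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geom}]
Block $\beta$ of $\nabla f$ is $(TP\sqrt N)^{-1}\nabla\Psi_\beta(\sqrt N\wb_\beta)$. Admissibility follows from Lemma~\ref{lem:regular}, and efficient evaluation is clear from the formulas. For a consistent dataset,
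\[
\frac1N\sum_\beta\big\|\nabla\bar\Psi_\beta(\sqrt N\wb_\beta)\big\|_2^2=(TP)^2\,\|\nabla F(\wb)\|_2^2\le\frac1{4P^2}.
\]
So at least $3N/4$ blocks have gradient norm at most $1/P\le\tau$, and Lemma~\ref{lem:block} applies to each of them. If one of them is unfinished, we try all blocks, all $r$ and all active records, and obtain a solution of $\cI$ from Proposition~\ref{prop:saddle}.
\end{proof}

\subsection{Tokens}
We now build the circuits $\tm$ and $\mv$. The security parameter $\lambda\le n$ is a fixed power of $n$. All adversaries are circuits of size $\mathrm{poly}(n)$, so negligible bounds are uniform over the polynomially many hybrids below. We write $\approx$ for equality up to a negligible term.

\begin{lemma}[Known primitives]\label{lem:crypto}
The following exist under LWE.
\begin{enumerate}
\item[(a)] \emph{Collision-resistant hashing.} It gives a one-way function $\mathsf{ow}$ and Merkle commitments \cite{Merkle}. A list has a short digest, and each entry has an opening that is verified in time polynomial in $\lambda$, the entry length and the logarithm of the list length. It is infeasible to open one position of any digest to two different values.

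\item[(b)] \emph{Somewhere extractable batch arguments} \cite{CJJ,KLVW}. Given $A$, a size bound $s$ and an index $i\in[A]$, the setup produces a reference string and a trapdoor. Given a circuit $\mathcal C$ of size at most $s$ and witnesses with $\mathcal C(j,\mathsf w_j)=1$ for all $j\in[A]$, a deterministic polynomial-time prover outputs a proof that the deterministic verifier always accepts. The reference string, the proof and the verification time are bounded by $\mathrm{poly}(\lambda,s,\log A)$. Reference strings for different indices are indistinguishable (\emph{index hiding}). If an adversary sees the reference string and outputs a circuit $\mathcal C$ with an accepted proof, then the trapdoor efficiently extracts $\mathsf w$ with $\mathcal C(i,\mathsf w)=1$, except with negligible probability.

\item[(c)] \emph{Additive encryption} \cite{Regev}. Integers $\phi\in[-n,n]$ are encrypted under a secret key as elements of an abelian group, each of $\mathrm{poly}(\lambda)$ bits. Encryptions of any two message lists of equal length are indistinguishable. Decryption is an odd real-valued function $\Dec$ bounded by $\mathrm{poly}(n)$. Except with negligible probability it maps an encryption of $\phi$ to within $n^{-10}$ of $\phi$. It satisfies $\Dec(c+c')=\Dec(c)+\Dec(c')$ whenever $|\Dec(c)|,|\Dec(c')|\le n^2$.
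\end{enumerate}
\end{lemma}
For (c), encrypt $\phi$ as $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e+n^{11}\phi)$ modulo a prime in $[n^{14},2n^{14}]$, with LWE noise $|e|\le\lambda$. Let $\Dec(\mathbf a,b)$ be the centered residue of $b-\langle\mathbf a,\mathbf s\rangle$ divided by $n^{11}$.

Let $T=A^D$ for a constant $D$, and let $k=\lceil n/T\rceil$ with $T\le n$. There are $K=NT$ \emph{columns}, and block $\beta$ owns the $\beta$-th run of $T$ consecutive columns. Column $t$ has an encryption $C_t$ of an integer in $[-k,k]$ and two random keys $\kappa_{t,+1},\kappa_{t,-1}$ with images $h_{t,a}=\mathsf{ow}(\kappa_{t,a})$. The \emph{table} $(C_t,h_{t,+1},h_{t,-1})_{t\le K}$ and its digest are public.

A level-$j$ interval is a set $I=\{uA^j+1,\dots,(u+1)A^j\}$. For $j\ge1$ it splits into level-$(j-1)$ intervals $I_1,\dots,I_A$. We define certificates for pairs $(I,c)$, where $c$ is a ciphertext. They are meant to show that $c=\sum_{t\in I}a_tC_t$ for signs $a_t$ whose keys are known.

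\begin{itemize}
\item A level-$0$ certificate for $(\{t\},c)$ consists of a sign $a$, a string $\kappa$, and an opening of position $t$ of the table to some $(C,h_{+1},h_{-1})$. It is valid if the opening verifies, $c=aC$ and $\mathsf{ow}(\kappa)=h_a$.

\item A level-$j$ certificate for $(I,c)$ consists of a digest and two batch proofs, under two independent level-$j$ reference strings, for the following circuit. A witness for $i\in[A]$ contains openings of positions $i-1$ and $i$ of the digest to ciphertexts $c'$ and $c''$, and a valid level-$(j-1)$ certificate for $(I_i,c''-c')$. The circuit also checks that $c'=0$ if $i=1$ and that $c''=c$ if $i=A$. The certificate is valid if both proofs are accepted.
\end{itemize}

Any valid certificates for $(I_1,c_1),\dots,(I_A,c_A)$ can be \emph{merged} deterministically into a valid certificate for $(I,\sum_ic_i)$: commit to the partial sums and run the prover. Each level increases the size and the verification time polynomially. So both are at most $\lambda^{O_D(1)}$ up to level $D$.

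We use two independent families of reference strings. A \emph{package} for $I$ is a ciphertext $c$ with one valid certificate for $(I,c)$ in each family. The base-$A$ expansion of $t\le T$ splits the first $t$ columns of a block into at most $DA$ intervals. A token of time $t$ encodes $t$ and one package for each of these intervals, so its length is
\begin{equation}\label{eq:m}
m\le A\,\lambda^{O_D(1)} .
\end{equation}
The circuit $\tm$ verifies the packages. A string that fails verification is treated as the empty token, of time $0$, and we encode the empty token as $\mathbf 1$.

Given a token of time $t<T$, a sign $a$ and the key for $a$ in the next column, one forms a token of time $t+1$. To do so, append a level-$0$ package, and merge whenever $A$ packages of one level are present. This procedure is deterministic and succeeds on every token. A token of time $T$ consists of one package for the whole block.

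A family is in \emph{mode $t$} if, at each level $j$, both reference strings are generated for the index of the subinterval on the path to column $t$. In this mode the trapdoors turn a certificate for an interval containing $t$ into a level-$0$ certificate for $t$, by extracting from the first proof at each level. Let $a_t$ be the sign so obtained, or $+1$ if the extraction fails. We write $\EE_t$ for expectation in mode $t$. By index hiding, the mode has a negligible effect on any efficiently computed, polynomially bounded quantity that does not use the trapdoors.

\begin{lemma}[Linearity of certified sums]\label{lem:extract}
Fix a level-$j$ interval $I$. Consider a polynomial-size experiment that generates the table as above, may use the decryption key, and receives the reference strings of levels at most $j$ of one family. It outputs $c$, a certificate, and a number $X$ with $|X|\le\mathrm{poly}(n)$, where $X=0$ unless the certificate is valid for $(I,c)$. Then:
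\begin{enumerate}
\item[(i)] Except with negligible probability, validity implies $|\Dec(c)|\le2kA^j$.
\item[(ii)] In mode $t\in I$, except with negligible probability, validity implies that the extraction yields a preimage of $h_{t,a_t}$.
\item[(iii)] $\displaystyle\EE[X\,\Dec(c)]\approx\sum_{t\in I}\EE_t[X\,a_t\,\Dec(C_t)]$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $j$. For $j=0$, collision resistance shows that the opened entry is the true entry of the table. So $c=a_tC_t$, and all three claims follow.

Let $j\ge1$. Write $\EE^{i,l}$ for expectation when the two level-$j$ strings have indices $i$ and $l$, and put $\EE^i=\EE^{i,i}$. Let $(c',c'')$ and $(\tilde c',\tilde c'')$ be the ciphertexts extracted from the first and the second proof. Let $\psi(\cdot)$ be any efficiently computed, polynomially bounded function of a ciphertext and of the experiment's view, which vanishes when the certificate is invalid. For $i<A$,
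\begin{equation}\label{eq:shift}
\EE^{i,i}\psi(c'')\approx\EE^{i,i}\psi(\tilde c'')\approx\EE^{i+1,i}\psi(\tilde c'')\approx\EE^{i+1,i}\psi(c')\approx\EE^{i+1,i+1}\psi(c').
\end{equation}
In the first and third steps, both ciphertexts open position $i$ of the same digest. The second and fourth steps use index hiding for the string whose trapdoor is not in use.

Now consider the experiment that generates the level-$j$ strings for index $i$, runs the given experiment, and outputs $c''-c'$, the extracted certificate and $X$. It replaces $X$ by $0$ if the extracted certificate is invalid, which has negligible effect. The induction hypothesis applies to it with the interval $I_i$. This proves (ii), and it shows that validity implies $|\Dec(c''-c')|\le2kA^{j-1}$.

We claim that for index $i$, except with negligible probability, validity implies
\begin{equation}\label{eq:add}
|\Dec(c')|\le2k(i-1)A^{j-1}\quad\text{and}\quad\Dec(c'')=\Dec(c')+\Dec(c''-c').
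\end{equation}
The inequality implies the equality, because $2kT\le n^2$ for large $n$. It holds for $i=1$, where $c'=0$. If \eqref{eq:add} holds for $i$, then $|\Dec(c'')|\le2kiA^{j-1}$, and \eqref{eq:shift} applied to an indicator gives the inequality for $i+1$. Each step adds a negligible error. For $i=A$ we have $c''=c$, which gives (i).

Finally, \eqref{eq:add} and \eqref{eq:shift} with $\psi=X\,\Dec(\cdot)$ telescope to
\[
\EE[X\,\Dec(c)]\approx\sum_{i=1}^A\EE^i[X\,\Dec(c''-c')].
\]
Applying (iii) at level $j-1$ to each term completes the proof.
\end{proof}

\subsection{The Lower Bound}
The votes come from the following variant of the Tardos code \cite{Tardos}. For $V\in\{\pm1\}^k$, let $\chi(V)$ be the common sign if $V$ is unanimous, and $0$ otherwise.

\begin{lemma}\label{lem:code}
There are a distribution on $V\in\{\pm1\}^k$ and integers $\phi_i(V)\in[-k,k]$, $i\in[k]$, such that
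\[
\EE[\phi_i(V)\mid (V_l)_{l\ne i}]=0,\qquad\sum_{i=1}^k\phi_i(V)=k\,\chi(V),\qquad\PP[\chi(V)\ne0]\ge\frac1{2+\ln k}.
\]
\end{lemma}
\begin{proof}
Choose the number $j$ of plus signs with probability proportional to $p_j$, where $p_0=p_k=1/k$ and $p_j=1/(j(k-j))$ otherwise. Place the signs uniformly at random. If $V$ is unanimous, let $\phi_i=V_i$. Otherwise let $\phi_i=k-j$ if $V_i=1$, and $\phi_i=-j$ if $V_i=-1$.

The second identity is immediate. The third claim follows from $\sum_jp_j=\frac2k(1+\sum_{l<k}1/l)$. For the first, suppose that the other entries contain $j$ plus signs. The odds of $V_i=1$ against $V_i=-1$ are $(j+1)p_{j+1}$ to $(k-j)p_j$. Multiplied by the corresponding values of $\phi_i$, these two numbers become $1$ and $-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cM$ be the algorithm and let $\cI$ be a Pure-Circuit instance with $\nu$ nodes, where $\nu$ is large. We use $\cM$ to solve $\cI$. We may decrease $\gamma$ and so assume that it is rational.

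\emph{Parameters.} Put $\gamma_0=\gamma/(16C)$ and $D=\lceil2/\gamma_0\rceil$, and set
\[
n=\lceil\nu^{1/\gamma_0}\rceil,\qquad\rho=\max\Big\{1,\Big(\frac{n\epsilon}{\sqrt d}\Big)^{2/3}\Big\},\qquad A=\big\lceil(n^{\gamma/2}\rho)^{1/D}\big\rceil,\qquad T=A^D .
\]
Then $n^{\gamma/2}\rho\le T\le2n^{\gamma/2}\rho\le n$ and $A\le n^{\gamma_0/2}$. By \eqref{eq:m} we can take $\lambda$ to be a small fixed power of $n$ such that $m\le n^{\gamma_0}$. Hence $P\le n^{\gamma/8}$, and the right side of \eqref{eq:target}, which is $n^{-\gamma}/\rho$, is at most $1/(2TP^2)$.

Let $N$ be the largest square not exceeding $d/P$, so that $N\ge d/(4P)$. We have $k=\lceil n/T\rceil\le2n/T$, $n/k\le T$ and $K=NT\le n^3$.

\emph{Experiments.} Draw independent columns $V_t$, $t\le K$, from Lemma~\ref{lem:code}. Write $\phi_{it}=\phi_i(V_t)$, $\chi_t=\chi(V_t)$ and $\phi_{0t}=0$. In experiment $\mathsf E_i$, for $0\le i\le k$, the ciphertext $C_t$ encrypts $\phi_{it}$.

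All records contain $\cI$ and the $\tm$ circuits. Record $l\le k$ is active. When the next column is $t$, its $\mv$ circuit votes $V_{lt}$ and extends the token using $\kappa_{t,V_{lt}}$. It contains no other keys. The remaining records have weight $0$ and a trivial $\mv$ circuit. This dataset is consistent, and we run $\cM$ on it. For $i\ge1$, experiment $\mathsf E_i'$ is the same as $\mathsf E_i$, except that record $i$ is replaced by such an inactive record.

Our algorithm for $\cI$ runs $\mathsf E_0$ in a fixed mode and applies Theorem~\ref{thm:geom} to the output. It takes time $\mathrm{poly}(\nu)$. We claim that it succeeds with probability at least $1/4$. Suppose not. Let $\ok_\beta$ indicate that block $\beta$ is finished. By Theorem~\ref{thm:geom}, in $\mathsf E_0$,
\begin{equation}\label{eq:finished}
\EE\sum_\beta\ok_\beta\ge\frac14\cdot\frac{3N}4 .
\end{equation}

\emph{The score.} For a finished block, let $c_\beta$ be the ciphertext in its first token of time $T$, and define
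\[
Z=\sum_\beta\ok_\beta\,\Dec(c_\beta).
\]
For a column $t$ of block $\beta$, let $\hat a_t$ and $\hat a'_t$ be $\ok_\beta$ times the sign extracted in mode $t$ from the first and the second family, respectively. In both $\mathsf E_i$ and $\mathsf E_i'$,
\begin{align}
\EE Z&=\sum_t\EE_t[\hat a_t\,\phi_{it}]+o(1),\label{eq:m1}\\
\EE Z^2&=\sum_{t,t'}\EE_{t,t'}[\hat a_t\,\hat a'_{t'}\,\phi_{it}\,\phi_{it'}]+o(1),\label{eq:m2}
\end{align}
where $\EE_{t,t'}$ puts the two families in modes $t$ and $t'$. For \eqref{eq:m1}, use Lemma~\ref{lem:extract}(iii) with $X=\ok_\beta$. For \eqref{eq:m2}, use it on the first family with $X=\ok_\beta Z$, and then on the second family with $X=\ok_{\beta'}\,\hat a_t\,\Dec(C_t)$. Replacing $\Dec(C_t)$ by $\phi_{it}$ costs $O(K^2kn^{-10})=o(1)$.

The terms on the right of \eqref{eq:m1} and \eqref{eq:m2} do not use the decryption key. By the security of the encryption, we may evaluate them with every $C_t$ encrypting zero.

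\emph{Some active record has a large score.} With zeros encrypted, every $\mathsf E_i$ becomes $\mathsf E_0$. Averaging \eqref{eq:m1} over $i\in[k]$ and using Lemma~\ref{lem:code} gives
\[
\frac1k\sum_{i=1}^k\EE_{\mathsf E_i}Z=\sum_t\EE_t[\hat a_t\,\chi_t]+o(1),
\]
with the right side evaluated in $\mathsf E_0$. If column $t$ is unanimous, the key $\kappa_{t,-\chi_t}$ occurs in no record. By Lemma~\ref{lem:extract}(ii) and one-wayness, the event $\hat a_t\chi_t=-1$ has negligible probability. Hence $\EE_t[\hat a_t\chi_t]\approx\PP[\ok_\beta=1,\ \chi_t\ne0]$, and the latter probability may be taken in any mode.

Put $\ell=2+\ln n$. Since $T\ge n^{\gamma/2}$, the Chernoff bound shows that every block has at least $T/(2\ell)$ unanimous columns, except with negligible probability. With \eqref{eq:finished}, the sum over $t$ is at least $3K/(32\ell)-o(1)$. So for some $i\in[k]$,
\begin{equation}\label{eq:complete}
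\EE_{\mathsf E_i}Z\ge\frac K{12\,\ell}.
\end{equation}

\emph{An absent record has a small score.} Consider $\mathsf E_i'$ with zeros encrypted, and condition on the votes of the other records. The input of $\cM$ and the extracted signs are then independent of the votes of record $i$. The numbers $\phi_{it}$ are conditionally independent, have mean zero and are bounded by $k$. Thus \eqref{eq:m1} and \eqref{eq:m2} give
\begin{equation}\label{eq:sound}
\EE_{\mathsf E_i'}Z=o(1),\qquad\EE_{\mathsf E_i'}Z^2\le Kk^2+o(1).
\end{equation}

\emph{Privacy.} By Lemma~\ref{lem:extract}(i), clipping $Z$ to $[-2kK,2kK]$ has negligible effect. For any fixed votes, keys, table and reference strings, the datasets of $\mathsf E_i$ and $\mathsf E_i'$ differ in one record, and $Z$ is the same function of the output in both. Integrating the DP inequality over the level sets of the positive and negative parts of $Z$ yields
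\[
\EE_{\mathsf E_i}Z\le\EE_{\mathsf E_i'}Z+(e^\epsilon-1)\,\EE_{\mathsf E_i'}|Z|+\frac{4kK}n+o(1).
\]
We insert \eqref{eq:complete} and \eqref{eq:sound}, use $e^\epsilon-1\le2\epsilon$, and divide by $K$:
\[
\frac1{12\,\ell}\le\frac{2\epsilon k}{\sqrt K}+\frac{4k}n+\frac1K\le\frac{8\sqrt P\,n\epsilon}{\sqrt d\;T^{3/2}}+\frac9T\le17\,n^{-\gamma/2}.
\]
This is false for large $n$. All error terms are uniform in $\cI$, because the primitives are secure against nonuniform circuits. So every sufficiently large instance is solved with probability at least $1/4$. Solutions can be checked, and repetition makes the success probability close to one.
\end{proof}

\subsection{The Inefficient Upper Bound}
\begin{proof}[Proof of Proposition~\ref{prop:em}]
Since $F$ is bounded below, $F(\wb)+\|\wb\|_2/n$ has a minimizer $\wb^*$. It satisfies $\|\nabla F(\wb^*)\|_2\le1/n$ and $\|\wb^*\|_2\le n(F(\mathbf 0)-F(\wb^*))\le n$. Take a $1/n$-net of the ball of radius $n$ with at most $(3n^2)^d$ points. One of its points has gradient norm at most $2/n$. The score $\|\nabla F(\wb)\|_2$ has sensitivity $2/n$. The exponential mechanism on the net therefore has expected score at most $2/n+O(d\log(2n)/(n\epsilon))$.
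\end{proof}

\section{Construction of $g$}\label{app:saddle}
A Pure-Circuit instance has nodes $[\nu]$, and each node is the output of exactly one gate. A solution assigns to each node a value in $\{0,1,\bot\}$ subject to two kinds of constraints.
\begin{itemize}
\item A NOR gate has inputs $u,v$ and output $w$. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item A PURIFY gate has input $u$ and outputs $v,w$. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete \cite{DFHM}.

Define $\Phi:\RR^\nu\to[0,1]^\nu$ as follows. For a NOR gate, $\Phi_w(\bb)=1-\sigma(4b_u+4b_v-2)$. For a PURIFY gate, $\Phi_v(\bb)=\sigma(4b_u-1)$ and $\Phi_w(\bb)=\sigma(4b_u-2)$. Then $\|\nabla\Phi_q\|_1\le12$ for every $q$. Call $\bb\in[0,1]^\nu$ a \emph{weak fixed point} if, for all $q$,
\[
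\Phi_q(\bb)=0\Rightarrow b_q\le\tfrac14,\qquad\Phi_q(\bb)=1\Rightarrow b_q\ge\tfrac34 .
\]
Rounding a weak fixed point to $0$ on $[0,\frac14]$, to $1$ on $[\frac34,1]$ and to $\bot$ otherwise satisfies both kinds of gates.

\begin{proof}[Proof of Proposition~\ref{prop:saddle}]
Let $\mu=1/(60000\nu)$, $M=C_0\nu^6$ for a large absolute integer $C_0$, and $\eta=\mu/(1000M)$. For each node $q$ and each integer $i\in[-M,M]$, introduce $\xb^{q,i},\yb^{q,i}\in\RR^\nu$. Thus $B=\nu^2(2M+1)$. Put $\zeta^{q,i}=\yb^{q,i}-\xb^{q,i}$ and
\[
E_q=\sum_i\|\zeta^{q,i}\|_2^2,\qquad b_q=\sigma(E_q-5\nu),\qquad s_q=\Phi_q(\bb),\qquad H_q=\sum_i\big\langle\Phi(\xb^{q,i})-\xb^{q,i},\zeta^{q,i}\big\rangle,
\]
\[
g=\sum_qs_qH_q+\sum_{q,i}\frac{i\mu}2\,\|\zeta^{q,i}\|_2^2 .
\]
The first claim of the proposition is clear. Omitting the superscripts $q,i$, the gradients are
\[
\nabla_\yb g=\mathbf h:=s_q(\Phi(\xb)-\xb)+(i\mu+\Delta_q)\zeta,\qquad\nabla_\xb g=-\mathbf h+s_q(D\Phi(\xb)-I)^\top\zeta,
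\]
where $\Delta_q=2\sigma'(E_q-5\nu)\sum_p\partial_q\Phi_p(\bb)H_p$ does not depend on $i$.

Consider an $\eta$-saddle. All coordinates of $\zeta$ and of $\Phi(\xb)-\xb$ are at most $2$ in absolute value, and those of $(D\Phi-I)^\top\zeta$ are at most $26\nu$. If $\zeta_j\ge2\eta$, then $y_j\ge\eta$ and $x_j\le1-\eta$, so Definition~\ref{def:saddle} gives $-\eta\le h_j\le26\nu s_q+\eta$. The case $\zeta_j\le-2\eta$ is symmetric. In both cases $|i\mu+\Delta_q|\,|\zeta_j|\le28\nu s_q+\eta$. If $i_q$ is the integer nearest to $-\Delta_q/\mu$, it follows that
\begin{equation}\label{eq:zeta}
\|\zeta^{q,i}\|_\infty\le2\eta+\frac{2(28\nu s_q+\eta)}{\mu\,|i-i_q|}\qquad\text{for } i\ne i_q .
\end{equation}
Summing over $i$ gives $|H_q|=O(\nu^2\mu^{-1}\log M)$ for every $q$, and hence $|\Delta_q|=O(\nu^4\log M)$. For $C_0$ large this is at most $M\mu-1$. So for each $q$, at least $1/\mu$ indices $i\in[-M,M]$ satisfy $|i\mu+\Delta_q|\le1$. Call these indices \emph{good}.

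Suppose that $s_q=1$ and $\|\zeta^{q,i}\|_\infty<1/100$ for some $q$ and some good $i$. Let $\bb'$ be $\yb^{q,i}$ clipped to $[0,1]^\nu$. Then $\|\bb'-\xb^{q,i}\|_\infty\le0.011$, and so
\[
\big\|\mathbf h-(\Phi(\bb')-\bb')\big\|_\infty\le0.01+13\cdot0.011<0.2 .
\]
If $\Phi_j(\bb')=1$ and $b'_j<3/4$, then $h_j>\eta$ and $y_j\le1-\eta$, which contradicts Definition~\ref{def:saddle}. The case $\Phi_j(\bb')=0$ and $b'_j>1/4$ is excluded in the same way. Hence $\bb'$ is a weak fixed point.

Otherwise, every $q$ with $s_q=1$ has $E_q\ge10^{-4}/\mu=6\nu$, and so $b_q=1$. Every $q$ with $s_q=0$ has, by \eqref{eq:zeta},
\[
E_q\le4\nu+(2M+1)\,\nu\,(4\eta/\mu)^2\le5\nu,
\]
and so $b_q=0$. Hence $\bb$ is a weak fixed point. In either case we find a solution of $\cI$ by testing polynomially many candidates.
\end{proof}

\end{document}
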